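# Sparse Online Quantile Regression with Gaussian Kernels and the Memory Cost of Choosing the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many Gaussians and how much memory a one-pass algorithm needs to learn a conditional quantile when the smoothness $r$, the noise type $w$ and the dimension $d$ of the input manifold are unknown. Applying an $\epsilon$-insensitive loss to single observations is no better, in the worst case, than discarding data. Applying it to locally pooled observations, and choosing the variance by random spot checks, gives the minimax rate $T^{-r/(2rw+d)}$ with the minimal number $T^{d/(2rw+d)}$ of support vectors and bits, up to logarithms. Such simultaneous adaptation of rate and memory is possible in $L^q$ if and only if $q\le 2w+d/r$. For larger $q$ we find the exact trade-off among all one-pass algorithms. In the uniform norm, adaptive memory doubles the dimension in the rate.

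**Keywords** Quantile regression · Gaussian kernels · Online learning · Sparsity · Adaptation · Memory lower bounds

## 1 Introduction

Let $(x_t,y_t)$, $t=1,\dots,T$, be independent draws from a distribution $\rho$ on $X\times\mathbb R$, with $X\subset\mathbb R^n$ compact. Write $\rho_X$ for the law of the input and $F_x$ for the conditional distribution function of the output. For $0<\tau<1$, the target $f_\rho(x)$ is the $\tau$-quantile of $F_x$. Let
$$K_\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\},$$
and let $\|\cdot\|_\sigma$ be the norm of its reproducing kernel Hilbert space on $\mathbb R^n$. As in [16], we call $\sigma$ the variance.

Wang, Hu and Yin [16], building on [8], study the iteration
$$f_{t+1}=(1-\lambda\eta_t)f_t-\eta_t(\phi_\tau^{\epsilon_t})'_-\big(f_t(x_t)-y_t\big)K_\sigma(x_t,\cdot),\tag{1}$$
where $\phi^\epsilon_\tau(u)=(1-\tau)(u-\epsilon)_++\tau(-u-\epsilon)_+$. Observations inside the insensitive zone add no support vector, which is meant to keep $f_t$ sparse. They prove a polynomial learning rate and leave three matters open.

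First, they do not bound the number of support vectors. Under their assumptions the chance of landing in the zone tends to zero, so the expected number is $(1-o(1))T$. Second, their variance depends on the unknown smoothness, for which they suggest cross-validation. Third, they expect better rates on manifolds.

The first two matters conflict. The usual way to cross-validate on a stream is to train all candidates side by side. One then pays for the smallest variance on the list, however simple the target is.

Earlier work resolves one side at a time. Batch Gaussian support vector machines are essentially minimax for quantiles and adapt by validation [5]. For other losses they also adapt to intrinsic dimension [7]. Random features give smaller batch quantile estimators [17]. Online, minimax rates are known for additive quantile models [18]. With the smoothness given, they are known with nearly minimal storage for least squares [20] and for smooth losses on spheres [1]. The adaptive online methods of [10, 19] maintain all resolutions or all candidates. The closest question has been asked in distributed estimation, where adaptation can cost extra communication [2, 14], and the answers differ for $L^2$ and $L^\infty$ [14].

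We ask whether one pass can attain the optimal rate while using only the memory that the unknown target requires. For a ball $V$, a function $v$ and a run of observations, define the accumulated pinball subgradient
$$G_V(v)=\sum_{t:\,x_t\in V}\big(\mathbf 1\{y_t\le v(x_t)\}-\tau\big).$$
Let $B(x,h)$ be the closed Euclidean ball, and put $L=\lceil\log_2T\rceil$ and $N=\lfloor T/(4L^2)\rfloor$.

**Definition 1** Fix an integer $1\le M\le T/L^3$, by default $M=1$. Cut the stream into blocks of $N$ observations. For $\sigma=1,\frac12,\dots,2^{-L}$ in turn, discard the previous fit, put $h=\sigma/L^4$, and do the following.

1. *Centres.* Read a block, keeping each input that is farther than $h$ from all inputs kept so far. Call the resulting set $\mathcal C$. Put $R^2=|\mathcal C|L^{n+1}$ and $g=0$.

2. *Fitting.* Perform one round for each $\epsilon=L,L/2,L/4,\dots$ with $\epsilon\ge1/T$. Read a block and accumulate $G_{B(a,h)}(g+i\epsilon/8)$ for all $a\in\mathcal C$ and integers $|i|\le32$. Let $i_a$ be the least $i$ with a nonnegative sum, or $32$ if there is none. Fix the labels $z_a=g(a)+i_a\epsilon/8$. While some centre $a$ has $|g(a)-z_a|>\epsilon$, update
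$$g\leftarrow g-\tfrac\epsilon2\operatorname{sign}\big(g(a)-z_a\big)K_\sigma(a,\cdot).\tag{2}$$
Undo the round if it needs more than $R^2/\epsilon^2$ updates or ends with $\|g\|_\sigma>R$.

3. *Checking.* Read a block and process it in parallel for every radius $\ell\in\{h,h/2,\dots,2^{-L}h\}$ and every $W\in\{M,2M,4M,\dots\}$ with $W\le N/2$. Cut the block into windows of length $M+W$. The first $M$ inputs of a window are the centres of $M$ balls of radius $\ell$, called *probes*. Over the remaining $W$ observations, each probe $V$ accumulates $G_V(g)$ and the number $m$ of inputs in $V$. It raises an *alarm* if $|G_V(g)|>L^2\sqrt m$, and is then discarded.

If there is no alarm, or if $\sigma=2^{-L}$, stop and output $\hat f=g$.

For large $T$ this uses at most $(L+1)(2L+2)\le4L^2$ blocks, and it runs in polynomial time. Update (2) is (1) with $\tau=\frac12$, $\lambda=0$ and $\eta_t=\epsilon$, applied to pooled labels. Step 3 looks for structure at finer scales without storing a model at those scales.

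Several ingredients are borrowed. Multiscale checks of residuals and their signs appear in [3, 4]. Using all window lengths is Levin's work investment strategy [6]. The analysis of (2) combines the perceptron argument [11] with the observation from [9] that geometrically shrinking stages cannot undo earlier progress. Our memory lower bound adapts Shamir's hide-and-seek argument [12].

## 2 Main Results and Effects of Parameters

We write $C,c$ for positive constants independent of $T$, $M$ and $q$, and $a\preceq b$ for $a\le CL^Cb$. All statements are for sufficiently large $T$. The norm $\|\cdot\|_q$ is that of $L^q_{\rho_X}$. The Hölder space $C^r$ consists of functions with bounded derivatives up to order $\lceil r\rceil-1$, those of top order being Hölder continuous with exponent $r-\lceil r\rceil+1$. *Memory* is the number of bits carried from one observation to the next. Centres are stored to $L^2$ binary places.

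We begin with the noise model of [16, Theorem 24.1].

**Theorem 1** *Let $\rho_X$ be uniform on $[0,1]^n$, $\tau=\frac12$ and $f_\rho\in C^r$. Suppose that the conditional density is $\frac{\zeta+1}2|y-f_\rho(x)|^\zeta$ on $|y-f_\rho(x)|\le1$, where $\zeta\ge0$. With $M=1$ and probability at least $1-1/T$,*
$$\|\hat f-f_\rho\|_2\preceq T^{-\frac r{2r(\zeta+1)+n}},$$
*and both the number of support vectors and the memory are $\preceq T^{\frac n{2r(\zeta+1)+n}}$.*

**Remark 1** The algorithm knows neither $r$ nor $\zeta$. The exponent in [16] is $\frac r{(2n+5r)(\zeta+2)}<\frac1{5(\zeta+2)}$, for targets in the Sobolev space $H^r$ with $r$ known. If $r>n$, then $H^r\subset C^{n/2}$, so on the cube Theorem 1 gives an exponent of at least $\frac1{2(\zeta+2)}$ for those targets too.

The general result needs two conditions, with a constant $A\ge1$.

**Definition 2** The design is *regular of dimension $d\ge1$* if $X$ is a finite union of patches $\gamma([0,1]^d)$, with each $\gamma$ infinitely differentiable and bi-Lipschitz, any two sufficiently close points of $X$ lie in a common patch, and
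$$A^{-1}h^d\le\rho_X(B(x,h))\le Ah^d,\qquad x\in X,\ 0<h\le1.\tag{3}$$

**Definition 3** The noise has *exact type $w$* if
$$A^{-1}|u|^w\le|F_x(f_\rho(x)+u)-\tau|\le A|u|^w,\qquad x\in X,\ |u|\le1/A.\tag{4}$$

The left inequality in (4) is a uniform version of the noise condition of [13, 16].

**Example 1** Cubes and compact smooth submanifolds, with or without boundary, are regular for any density bounded above and below. Condition (4) holds with $w=1$ when the conditional densities are bounded above and below near the quantile. No moments of the noise, and no continuity of its law in $x$, are required.

Fix a regular design. For $r>0$ and $w\ge\frac12$, let $\mathcal P(r,w)$ consist of the distributions with this design and exact type $w$ whose target extends to $\mathbb R^n$ with $C^r$ norm at most $A$. Bounded conditional densities force $w\ge1$. Put
$$\delta_T=T^{-\frac r{2rw+d}},\qquad S_T=T^{\frac d{2rw+d}},\qquad q^*=2w+\frac dr.$$

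**Theorem 2** *Let $\rho\in\mathcal P(r,w)$. With probability at least $1-1/T$, the output $\hat f$ is a combination of $\preceq S_T$ Gaussians, the memory is $\preceq S_T+M$ throughout the run, and*
$$\|\hat f-f_\rho\|_q\preceq\delta_T+(MT)^{-\frac{r+d/q}{2rw+2d}}\qquad\text{for all }1\le q\le\infty.\tag{5}$$
*For $q\le q^*$ the second term is at most $\delta_T$, even when $M=1$.*

The algorithm uses none of $r,w,d,A,X$. The next theorem shows that the second term in (5) is unavoidable.

A general *one-pass algorithm* keeps a finite binary string as its state. It updates the state by an arbitrary measurable function of the state, the time, a random seed and the new observation. Its output depends on the seed and the final state. In the two lower bounds, $A$ is large enough in terms of $\tau$ and $w$, and the algorithm may know the class.

**Theorem 3** *Let $1\le M\le T$. Suppose that, for every $\rho\in\mathcal P(r,w)$ with $f_\rho\equiv0$, a one-pass algorithm stays within $M$ bits with probability at least $3/4$. Its memory is otherwise unrestricted. Then for each $1\le q\le\infty$ there is $\rho\in\mathcal P(r,w)$ under which, with probability at least $1/4$,*
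$$\|\hat f-f_\rho\|_q\ge c\,(MTL^3)^{-\frac{r+d/q}{2rw+2d}}.$$

Call an algorithm *conservative* if it works as follows. At time $t$ it chooses a set $\Omega_t\subset X\times\mathbb R$ on the basis of its record. It records $(x_t,y_t)$ if this lies in $\Omega_t$, and a blank otherwise. Its output depends only on the record. Iteration (1) is conservative for every choice of parameters, and its recorded observations are its support vectors.

**Theorem 4** *(a) Suppose that a conservative algorithm records at most $S\ge1$ observations in expectation under every $\rho\in\mathcal P(r,w)$. Then, for some such $\rho$, with probability at least $c$,*
$$\|\hat f-f_\rho\|_1\ge cS^{-\frac r{2rw+d}}.$$
*In particular, taking $S=T$, no estimator improves on the rate $\delta_T$.*

*(b) Let $\delta_T\le\beta\le c$. Suppose that for every $\rho\in\mathcal P(r,w)$, with probability at least $1/2$, a one-pass algorithm has $L^1$ error at most $\beta$ and ends with at most $M$ bits. Then $M\ge c\beta^{-d/r}$. Likewise, suppose that every target in the class is within $\beta$ in $L^1$ of a combination of $S$ Gaussians with centres in $X$, variances in $[T^{-3},1]$ and coefficients in $[-T^3,T^3]$. Then $S\ge c\beta^{-d/r}/L$.*

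Part (b) is the usual entropy bound; compare [20]. It shows that $S_T$ is minimal up to logarithms. Part (a) shows that (1) needs order $T$ support vectors to reach the minimax rate, whatever its parameters.

**Remark 2** The zero target belongs to every smoothness class. Hence an algorithm whose memory is minimal on a smoother class $\mathcal P(r_1,w)$ is subject to Theorem 3 with $M\preceq T^{d/(2r_1w+d)}$. By Theorems 2–4, its best possible rate on $\mathcal P(r,w)$, $r<r_1$, is exactly (5) with $M=T^{d/(2r_1w+d)}$, up to logarithms. This rate is $\delta_T$ if and only if
$$\frac1{2r_1w+d}\ \ge\ \frac{r-(2rw+d)/q}{(r+d/q)(2rw+d)}.$$
The inequality holds for all $r_1$ precisely when $q\le q^*$. For $w\ge1$ this range contains the norms used in [16]. For $q=\infty$ the inequality fails for every $r_1>r$, and as $r_1\to\infty$ the best exponent tends to $r/(2rw+2d)$.

To see where $q^*$ comes from, note that an error of height $u$ has width about $u^{1/r}$. A probe placed on it needs about $u^{-q^*}$ observations to notice it. So $M$ probes can inspect about $MTu^{q^*}$ places during the run.

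Our assumptions of Hölder smoothness and the two-sided bounds (3) and (4) are stronger than the corresponding ones in [16]. We have not optimized the logarithmic factors or the running time.

## 3 Error Analysis and Proofs of Main Results

In Sects. 3.1–3.5 we fix $\rho\in\mathcal P(r,w)$ and write $f$ for the extension of $f_\rho$ and $e=g-f$. Uniform norms are taken over $X$. Centres are treated as exact until Sect. 3.5.

Let $\sigma_T=T^{-1/(2rw+d)}$, and let $\sigma_*$ be the power of two in $(\sigma_T/2,\sigma_T]$. We shall show that the algorithm stops at $\sigma_*$ at the latest, so we only consider $\sigma\ge\sigma_*>1/T$. For these variances $Nh^d\ge T^c$. The statistical resolution at variance $\sigma$ is
$$\bar u=\Big(\frac{L^2}{Nh^d}\Big)^{1/(2w)}.$$
Since $T\sigma_T^d=\delta_T^{-2w}$ and $2w\ge1$,
$$1/T\le\bar u\le CL^{4d+4}\delta_T,\qquad\text{and}\qquad \bar u\ge\sigma^r\ \text{ when }\sigma=\sigma_*.\tag{6}$$

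An event is *negligible* if its probability, given the earlier blocks, is at most $e^{-cL^2}$. We exclude polynomially many negligible events, so their union has probability at most $1/T$. The lemmas below hold outside this union.

### 3.1 Approximation Error

The approximant below is the standard one; see [5].

**Lemma 1** *We have $|\mathcal C|\le Ch^{-d}$, and each point of $X$ is within $2h$ of $\mathcal C$. There is a function $f_\sigma$ with $\|f_\sigma\|_\sigma\le R/2$ and $\|f_\sigma-f\|_\infty\le C\sigma^r$.*

*Proof* The balls $B(a,h/2)$, $a\in\mathcal C$, are disjoint, so (3) bounds $|\mathcal C|$. Similarly, $X$ is covered by $Ch^{-d}$ balls of radius $h/2$ centred in $X$. Each misses the block with probability at most $e^{-cNh^d}$, which is negligible. Every input of the block is within $h$ of $\mathcal C$, and the covering claim follows.

Let $k=\lceil r\rceil$, let $Z$ be normal with mean zero and covariance $\sigma^2I$, and let $X'$ be the $L\sigma$-neighbourhood of $X$. Put
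$$f_\sigma(x)=\sum_{i=1}^k(-1)^{i+1}\binom ki\,\mathbb E\,(f\mathbf 1_{X'})(x+iZ).$$
Without the indicator, $f-f_\sigma$ would be, up to sign, the mean of a $k$th difference of $f$ with step $Z$. This is at most $C\,\mathbb E|Z|^r\le C\sigma^r$ in absolute value. On $X$, the indicator changes the value by at most $C\,\mathbb P(k|Z|>L\sigma)\le\sigma^r$.

The squared norm of a function is a constant times $\sigma^{-n}$ times the integral of its squared Fourier modulus against $e^{\sigma^2|\xi|^2/2}$. By Plancherel's theorem, $\|f_\sigma\|_\sigma^2\le C\sigma^{-n}\operatorname{vol}(X')$. Since $X'$ is covered by $|\mathcal C|$ balls of radius $2L\sigma$, this is at most $C|\mathcal C|L^n\le R^2/4$. ∎

### 3.2 Local Oscillation

**Lemma 2** *Let $\|g\|_\sigma\le R$ and $1/T\le b\le\sigma$. If $x,x'\in X$ and $|x-x'|\le3b/L^4$, then*
$$|e(x)-e(x')|\le\frac1{100}\sup_{X\cap B(x,b)}|e|+b^r.$$

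*Proof* Write $x=\gamma(t)$ and $x'=\gamma(t')$ in a common patch, so that $|t-t'|\le Cb/L^4$. Choose an axis-parallel cube $Q\subset[0,1]^d$ of side $s=b/L$ containing $t$ and $t'$. Fix an integer $k\ge r+2d+n+2$, and let $\tilde\gamma$ be the Taylor polynomial of $\gamma$ at $t$ of degree $k-1$. Then $|\gamma-\tilde\gamma|\le Cs^k$ on $Q$. Both $\gamma(Q)$ and $\tilde\gamma(Q)$ lie in $B(x,Cs)\subset B(x,b)$.

By the reproducing property, each directional derivative of $g$ of order $j$ is bounded by
$$R\sigma^{-j}\sqrt{(2j-1)!!}\le R\sigma^{-j}\sqrt{2^jj!}.$$
Let $P_g$ and $P_f$ be the Taylor polynomials of $g$ and $f$ at $x$, of degrees $L-1$ and $\lceil r\rceil-1$. The polynomial $P=(P_g-P_f)\circ\tilde\gamma$ has degree at most $kL$, and on $Q$
$$|e\circ\gamma-P|\le CR\sigma^{-1}s^k+R\sqrt{2^L/L!}+Cs^r+Cs^k\le b^r/4.$$
The four terms come from replacing $g\circ\gamma$ by $g\circ\tilde\gamma$, then $g$ by $P_g$, then $f$ by $P_f$, and finally $P_f\circ\gamma$ by $P_f\circ\tilde\gamma$. The last inequality uses $R/\sigma\le CL^{(4d+n+1)/2}b^{-d/2-1}$ and the fact that $L!$ exceeds every fixed power of $T$.

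Markov's inequality states that a polynomial $p$ of degree $j$ on an interval of length $s$ satisfies $\sup|p'|\le2j^2s^{-1}\sup|p|$. Applying it in each coordinate gives
$$|P(t)-P(t')|\le \frac{Cb}{L^4}\cdot\frac{(kL)^2}{s}\sup_Q|P|\le\frac1{100}\sup_Q|P|.$$
The last two displays prove the lemma. ∎

Taking $b=\sigma$ and using Lemma 1, we obtain
$$\|e\|_\infty\le\tfrac{100}{99}\Big(\max_{a\in\mathcal C}|e(a)|+\sigma^r\Big)\qquad\text{whenever }\|g\|_\sigma\le R.\tag{7}$$

### 3.3 Insensitive Iteration

**Lemma 3** *At the end of Step 2, $\|g\|_\sigma\le R$ and $\|e\|_\infty\le C(\bar u+\sigma^r)$.*

*Proof* The norm bound is enforced by the algorithm.

Fix a centre $a$ and a block, and let $V=B(a,h)$. Then $G_V(f+\bar u)$ is a sum of $N$ independent terms, each bounded by $1$ in absolute value, with variance at most $\rho_X(V)$ and mean at least $\rho_X(V)\bar u^w/A$. Since $N\rho_X(V)\bar u^{2w}\ge L^2/A$, Bernstein's inequality shows that the sum is positive outside a negligible event. The same argument applies to $f-\bar u$. So we may assume that, for every centre and every round,
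$$G_V(f-\bar u)<0<G_V(f+\bar u).\tag{8}$$

Put $\Delta=\bar u+\sigma^r+\|f_\sigma-f\|_\infty$. Consider the following conditions at the start of a round:
$$\|e\|_\infty\le4\epsilon,\qquad\|g-f_\sigma\|_\sigma\le R/2.\tag{9}$$
They hold at the first round. We claim that if $\epsilon\ge100\Delta$, they hold again at the next round.

By Lemma 2, $|e(x)-e(a)|\le\epsilon/25+\sigma^r$ on $V\cap X$. Put $\theta=\bar u+\epsilon/25+\sigma^r$. Because $G_V$ is monotone, (8) shows that $G_V(g+s)$ is positive when $e(a)+s\ge\theta$ and negative when $e(a)+s\le-\theta$. The shifts $s=i\epsilon/8$ span $[-4\epsilon,4\epsilon]$, which contains $-e(a)$. Therefore $|z_a-f(a)|\le\theta+\epsilon/8$, and so
$$|z_a-f(a)|\le\epsilon/5,\qquad|z_a-f_\sigma(a)|\le\epsilon/5.\tag{10}$$

At each update (2), we thus have $\operatorname{sign}(g(a)-z_a)\,(g(a)-f_\sigma(a))\ge\epsilon/2$. By the reproducing property, the update lowers $\|g-f_\sigma\|_\sigma^2$ by at least $\epsilon^2/2-\epsilon^2/4=\epsilon^2/4$. Hence there are at most $R^2/\epsilon^2$ updates, the second condition in (9) persists, and the round is not undone. Afterwards $|e(a)|\le6\epsilon/5$ at every centre, and (7) gives $\|e\|_\infty\le2\epsilon$. This proves the claim.

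Let $\epsilon_0$ be the first member of $L,L/2,\dots$ below $100\Delta$. All earlier rounds are performed, because $\Delta\ge1/T$, and after them $\|e\|_\infty\le4\epsilon_0$. Any later round changes the value at a centre by at most $5\epsilon$. At the end, therefore, $\max_a|e(a)|\le14\epsilon_0\le1400\Delta$. Now apply (7) and Lemma 1. ∎

### 3.4 Analysis of the Checks

Fix the function $g$ produced by Step 2, and put $\mu(x)=F_x(g(x))-\tau$. We use Hoeffding's inequality given the inputs, and Chernoff's inequality for the counts. Outside negligible events, every probe satisfies
$$\Big|G_V(g)-\sum_{x_t\in V}\mu(x_t)\Big|\le L\sqrt m,\qquad m\le2ANh^d,\qquad m\ge\frac{W\ell^d}{2A}\ \text{ if }W\ell^d\ge L^2.\tag{11}$$

**Lemma 4** *There is no alarm when $\sigma=\sigma_*$.*

*Proof* Lemma 3 and (6) give $\|e\|_\infty\le C\bar u$. By (4), $|\mu|\le C\bar u^w=CL/\sqrt{Nh^d}$. Then (11) gives $|G_V(g)|\le CL\sqrt m\le L^2\sqrt m$. ∎

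The algorithm may stop much earlier than $\sigma_*$. The next lemma controls the error in that case as well.

**Lemma 5** *Suppose there is no alarm at some $\sigma\ge\sigma_*$. Put $u_0=L^{4d+8}\delta_T$. For each $u\in\{u_0,2u_0,4u_0,\dots\}$ such that $E_u=\{x\in X:|e(x)|>u\}$ is nonempty,*
$$\rho_X(E_u)+u^{d/r}\preceq\frac{u^{-q^*}}{MT}.\tag{12}$$
*There are at most $2L$ such values of $u$.*

*Proof* Lemma 3 and (6) give $u\le C\sigma^r\le C$. As $u_0\ge1/T$, this proves the last statement. Let $b$ be the largest of $\sigma,\sigma/2,\dots$ with $b^r\le u/4$. Then $b\ge cu^{1/r}$ and $b\ge\sigma_*$. In particular, $\ell=b/L^4$ is one of the radii in Step 3.

We first find a set on which probes see a definite sign. Call $p\in E_u$ a *peak* if $|e|\le2|e(p)|$ on $X\cap B(p,b)$. From a point of $E_u$ that is not a peak, we can move a distance at most $b$ and double $|e|$. This can happen at most $2L$ times, so every point of $E_u$ is within $2Lb$ of a peak. For a peak $p$ and $x\in X\cap B(p,3\ell)$, Lemma 2 gives
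$$|e(x)-e(p)|\le|e(p)|/50+u/4\le|e(p)|/2.$$
Thus $e$ has constant sign and $|e|\ge u/2$ on $X\cap B(p,3\ell)$.

Let $\Pi$ be a maximal set of peaks with mutual distances greater than $2\ell$, and put $U=\bigcup_{p\in\Pi}B(p,\ell)$. These balls are disjoint, while the balls $B(p,3Lb)$ cover $E_u$. Since $\Pi$ is nonempty, (3) yields
$$\rho_X(E_u)+u^{d/r}\preceq|\Pi|\ell^d\le A\rho_X(U).\tag{13}$$

Next we choose the window. Put $W_u=L^5\ell^{-d}u^{-2w}$. Since $b\ge\sigma_T/2$,
$$W_u\le2^dL^{4d+5}T(\delta_T/u)^{2w}\le N/4.$$
Let $W$ be the smallest value in Step 3 with $W\ge W_u$. Then $W=M$ or $W\le2W_u$.

On a probe of radius $\ell$ centred in $U$, the function $\mu$ has constant sign and $|\mu|\ge cu^w$. This follows from (4), the monotonicity of $F_x$ and the bound $u\le C$. By (11), such a probe has $mu^{2w}\ge cL^5$, and hence
$$|G_V(g)|\ge(cL^{5/2}-L)\sqrt m>L^2\sqrt m.$$
As there is no alarm, no probe with parameters $(\ell,W)$ is centred in $U$.

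There are $K=M\lfloor N/(M+W)\rfloor\ge MN/(4W)$ such probes. Their centres are independent draws from $\rho_X$, and $U$ depends only on earlier blocks. If $K\rho_X(U)\ge L^2$, the event that all of them miss $U$ is negligible. We conclude that
$$\rho_X(U)\le\frac{4L^2W}{MN}.$$
If $W=M$, this and (13) would give $u^{d/r}\preceq1/T$, contradicting $u^{d/r}\ge T^{-d/(2rw+d)}$. So $W\le2W_u\preceq u^{-q^*}$, and (13) gives (12). ∎

### 3.5 Bounding the Total Error

*Proof of Theorem 2* By Lemma 4, the algorithm stops without an alarm at some $\sigma\ge\sigma_*$. By Lemma 1, $|\mathcal C|\preceq S_T$ at every variance visited. Each centre carries a bounded number of counters and coefficients. The coefficients are integer multiples of the current $\epsilon/2$ and are bounded by $T^3$. At most $(L+1)^2M$ probes exist at any time. This proves the bounds on size and memory.

Put $h_M=(MT)^{-1/(2rw+2d)}$. The second term on the left of (12) shows that each $u$ in Lemma 5 satisfies $u\preceq h_M^r$. Hence $\|e\|_\infty\preceq\delta_T+h_M^r$, which is (5) for $q=\infty$. For finite $q$,
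$$\|e\|_q^q\le u_0^q+\sum_u(2u)^q\rho_X(E_u)\le u_0^q+2^qCL^C\max_u\frac{u^{q-q^*}}{MT}.$$
If $q\le q^*$, the maximum is at most $\delta_T^{q-q^*}/T=\delta_T^q$. If $q>q^*$, it is at most
$$(CL^C)^q\,h_M^{r(q-q^*)+2rw+2d}=(CL^C)^q\,h_M^{rq+d}.$$
Taking $q$th roots gives (5). The second term of (5) equals $\delta_T$ at $M=1$, $q=q^*$, and it decreases when $q$ decreases or $M$ increases.

Finally, rounding moves a centre by at most $\sqrt n\,2^{-L^2}$, which is smaller than every fixed power of $1/T$. Each ball we use then lies between the balls of half and twice its radius about the exact centre. The values of $f$, $f_\sigma$ and any $g$ with $\|g\|_\sigma\le R$ move by $o(\sigma^r)$. The factor $3$ in Lemma 2 and the slack in (10) absorb these changes, so only constants are affected. ∎

*Proof of Theorem 1* The cube is regular with $d=n$, and $f_\rho$ has a $C^r$ extension to $\mathbb R^n$. For $|u|\le1$ we have $|F_x(f_\rho(x)+u)-\frac12|=\frac12|u|^{\zeta+1}$. So $w=\zeta+1$ and $q^*>2$, and Theorem 2 applies. ∎

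### 3.6 Lower Bounds

We use one family of distributions for both theorems. In this section $h>0$ is a small free parameter. By (3), there are $D$ disjoint balls $B_i=B(p_i,h)$ with $p_i\in X$ and $ch^{-d}\le D\le Ch^{-d}$. Fix a smooth $\psi:\mathbb R^n\to[0,1]$ supported in the unit ball and equal to $1$ on $B(0,\frac12)$. Put
$$v_i(x)=c_0h^r\psi\big((x-p_i)/h\big),\qquad f_\omega=\sum_i\omega_iv_i,\quad\omega\in\{0,1\}^D.$$
For small $c_0$, all $f_\omega$ have $C^r$ norm at most $1$. Also $\|v_i\|_q\ge ch^{r+d/q}$.

Given $x$, let $v=\sum_iv_i(x)$. Let $\xi\in[0,1]$ satisfy $\mathbb P(\xi\le u)=u^w$. Consider three laws: that of $-\xi$, the equal mixture of those of $v\xi/2$ and $v-v\xi/2$, and that of $v+\xi$. Define $\rho^\omega(\cdot|x)$ by mixing them with weights
$$(\tau,\ v^w,\ 1-\tau-v^w)\ \text{ if }f_\omega(x)=0,\qquad(\tau-v^w,\ v^w,\ 1-\tau)\ \text{ if }f_\omega(x)=v.$$

In the first case, $[-u,0]$ has mass $\tau u^w$ for $u\le1$. The mass of $(0,u]$ is

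- equal to $2^{w-1}u^w$ for $u\le v/2$;
- between $v^w/2$ and $2v^w$ for $v/2\le u\le2v$;
- between $\frac{1-\tau}2(u/2)^w$ and $2u^w$ for $2v\le u\le1$.

The second case is symmetric. So $\rho^\omega\in\mathcal P(r,w)$, with target $f_\omega$.

Flipping $\omega_i$ multiplies the law of an observation by a factor $1+\Delta_i$. Here $\Delta_i$ vanishes for $x\notin B_i$, has mean zero given $x$, and satisfies $|\Delta_i|\le\kappa:=Ch^{rw}$.

We shall use one inequality twice. If $dP'=(1+\Delta)\,dP$ with $|\Delta|\le\frac12$, then the laws of any statistic $\Sigma$ satisfy
$$\mathrm{KL}(P_\Sigma\|P'_\Sigma)\le\mathbb E_P\big(\mathbb E_P[\Delta\mid\Sigma]\big)^2.\tag{14}$$
This follows from $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$.

*Proof of Theorem 3* Take $h=(MTL^3)^{-1/(2rw+2d)}$, so that $D\le T$ and $L\kappa\le\frac14$. Write $\rho^0$ for the distribution with $\omega=0$, and $\rho^i$ for the one with only $\omega_i=1$.

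Cut the stream into $\lceil T/D\rceil$ groups of at most $D$ observations. Let $\Sigma_k$ be the state after group $k$. Once one of these states exceeds $M$ bits, replace it and all later ones by an overflow symbol. Each $\Sigma_k$ then takes at most $2^{M+1}$ values.

A given group puts more than $L$ inputs in a given $B_i$ with probability at most $C^L/L!$. So, with probability $1-o(1)$, this happens for no group and no ball. Condition on such inputs and on the seed. Their law is the same under all the distributions considered.

Fix $k$ and the earlier states. Let $Y_i$ be the vector of outputs in group $k$ whose inputs lie in $B_i$. The vectors $Y_1,\dots,Y_D$ are independent. The likelihood ratio of the group under $\rho^i$ against $\rho^0$ is a function of $Y_i$, and it differs from $1$ by at most $(1+\kappa)^L-1\le2L\kappa$. By (14) and Pinsker's inequality, the divergence between the two laws of $\Sigma_k$ is at most
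$$(2L\kappa)^2\,\mathbb E\,\big\|P_{Y_i|\Sigma_k}-P_{Y_i}\big\|_1^2\le8L^2\kappa^2\,I(Y_i;\Sigma_k).$$
Here the norm is the $L^1$ distance between laws, and the mutual information is computed under $\rho^0$. Independence gives
$$\sum_iI(Y_i;\Sigma_k)\le H(\Sigma_k)\le M+1.$$

By the chain rule, the divergence between the laws of $(\Sigma_1,\Sigma_2,\dots)$ under $\rho^0$ and $\rho^i$, averaged over $i$, is at most
$$\frac{8L^2\kappa^2(M+1)\lceil T/D\rceil}D\le CL^2MTh^{2rw+2d}=\frac CL.$$
Apply Pinsker's inequality and remove the conditioning. For some $i$, the joint laws of the seed and $(\Sigma_k)$ under $\rho^0$ and $\rho^i$ are within $1/4$ in total variation.

Put $\beta=\|v_i\|_q/2\ge ch^{r+d/q}$. If $\|\hat f\|_q\ge\beta$ has probability at least $1/4$ under $\rho^0$, we are done. Otherwise, the event that there is no overflow and $\|\hat f\|_q<\beta$ has probability at least $1/2$ under $\rho^0$. This event is determined by the seed and $(\Sigma_k)$, so it has probability at least $1/4$ under $\rho^i$. On it, $\|\hat f-v_i\|_q>\beta$. ∎

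*Proof of Theorem 4* (a) Fix $\omega$, $i$ and the record before time $t$. Let $\pi_i=\rho^\omega(\Omega_t\cap\{x\in B_i\})$. Since $\Delta_i$ has mean zero,
$$|\mathbb E[\Delta_i;\Omega_t^c]|=|\mathbb E[\Delta_i;\Omega_t]|\le\kappa\min\{\pi_i,\rho^\omega(\Omega_t^c)\}.$$
By (14), flipping $\omega_i$ changes the law of the next entry by a divergence of at most
$$\mathbb E[\Delta_i^2;\Omega_t]+\frac{\mathbb E[\Delta_i;\Omega_t^c]^2}{\rho^\omega(\Omega_t^c)}\le2\kappa^2\pi_i,$$
with $0/0=0$. By the chain rule, the divergences of the full record for the $D$ flips sum to at most $2\kappa^2S$.

Take $h=c_1S^{-1/(2rw+d)}$ with $c_1$ so small that $\kappa\le\frac12$ and $\kappa^2S/D\le\frac14$. The average total variation distance over the flips is then at most $\frac12$. For each flip, the two expected errors on $B_i$ sum to at least $\|v_i\|_1$ times one minus that distance. Averaging over $\omega$, as in Assouad's lemma [15], gives an $\omega$ with
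$$\mathbb E\|\hat f-f_\omega\|_1\ge\tfrac D4\min_i\|v_i\|_1\ge ch^r.$$
Apply this to $\hat f$ truncated to $[0,c_0h^r]$. Truncation does not increase the error and bounds it by $c_0h^r$, which gives the statement in probability.

(b) Take $h=C\beta^{1/r}$ with $C$ large. The Varshamov–Gilbert bound [15] provides at least $2^{D/8}$ vectors $\omega$ at mutual Hamming distance at least $D/8$. Their targets are more than $4\beta$ apart in $L^1$.

For a fixed seed, states of at most $M$ bits produce fewer than $2^{M+1}$ outputs, and each output is within $\beta$ of at most one of these targets. Each target is matched by such an output with probability at least $\frac12$ over the seed. Hence $2^{M+1}\ge2^{D/8-1}$, and $M\ge c\beta^{-d/r}$.

For the last claim we may assume $S\le T$. Rounding all parameters to multiples of $T^{-9}$ changes a combination of $S$ Gaussians by at most $\beta$ and leaves at most $2^{CSL}$ possible functions. Each is within $2\beta$ of at most one of the targets, so $CSL\ge D/8$. ∎
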